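# Real-Valued Backpropagation Reduces Complex Networks to Real Ones Exactly for Unitarily Split Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Xie, Jiang and Zhou (2022) showed that an infinitely wide complex-valued multi-layer perceptron with a split activation trains like a real-valued one. We determine all activations with this property. At each fixed depth, the equivalence holds for all initialization scales if and only if the activation is *unitarily split*: it arises from a split activation by applying a $2\times2$ unitary matrix to each pair of opposite angular harmonics. This class is strictly larger than the known one. For every other activation, no ordinary real perceptron of any depth or activation has the same training dynamics, except possibly at a discrete set of scales. For modReLU, zReLU and the cardioid there is no exceptional scale. The proof rests on a rigidity theorem: later layers cannot cancel the complex structure created by earlier ones.

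## 1 Introduction

Complex-valued networks are used for sequences, images and measured signals [Arjovsky et al., 2016, Trabelsi et al., 2018, Virtue et al., 2017]. They are usually trained by real-valued backpropagation, which treats the two parts of each weight as separate real parameters.

Tan et al. [2022] compared this training with that of real networks through the neural tangent kernel (NTK) of Jacot et al. [2018]. Their main result, Theorem 7, gives two sufficient conditions on the activation for complex and real multi-layer perceptrons (MLPs) to have the same infinite-width dynamics. For locally Lipschitz activations, both conditions force the split form $g(\Re z)+ig(\Im z)$.

This leaves two questions. Which activations give the equivalence? And can an activation that fails with one hidden layer succeed at a greater depth, through cancellation between layers?

**Our contributions.**

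- We give an explicit condition on the activation that is necessary and sufficient at each fixed depth (Theorem 9). When it fails, the conclusion excludes every ordinary real MLP, whatever its activation.
- For inputs of equal norm, we give the exact criterion at each fixed depth and each single initialization scale (Theorem 8).
- We exhibit non-split activations that give the equivalence. We prove that it fails for modReLU, zReLU and the cardioid, and for the modified modReLU for which it had been asserted. We also show that the hypothesis of equal real and imaginary weight variances cannot be dropped.

**Organization.** Section 2 fixes the model, and Section 3 expresses its kernels through one function. Section 4 states the classification, and Section 5 applies it. Sections 6 and 7 discuss related work and what remains open. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Complex and real networks

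Write $\langle z,z'\rangle=\sum_j z_j\bar z'_j$, and let $\partial,\bar\partial$ be the Wirtinger derivatives. The *complex MLP* with $L$ hidden layers of width $n$ is

$$h_0=z\in\mathbb C^d,\qquad h_l=\phi(W_lh_{l-1})\quad(1\le l\le L),\qquad f(z)=\Re(W_{L+1}h_L).$$

Here $W_l=(\sigma_AA_l+i\sigma_BB_l)/\sqrt{n_{l-1}}$, with $n_0=d$ and $n_l=n$ for $1\le l\le L$. The trained matrices $A_l,B_l$ start with independent $\mathcal N(0,1)$ entries. The output is scalar, since further outputs only tensor the kernels with an identity matrix. Except in Proposition 10, we take $\sigma_A=\sigma_B=\sigma>0$ and put $\gamma=2\sigma^2$.

The *real counterpart* identifies $\mathbb C^n$ with $\mathbb R^{2n}$ and keeps $\phi$ as a map on pairs of coordinates. It replaces $W_l$ by an unconstrained real matrix whose entries are $\sigma/\sqrt{n_{l-1}}$ times independent standard Gaussian parameters. This is the comparison network of Tan et al. [2022, Section 5].

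Throughout, $\phi:\mathbb C\to\mathbb C$ is measurable, polynomially bounded and not almost everywhere constant. Statements about the NTK use the following regularity.

**Assumption 1** *The activation $\phi$ is locally Lipschitz, and its real derivative is polynomially bounded.*

### 2.2 Neural tangent kernel

We use two known facts about both networks as $n\to\infty$ [Yang, 2019, 2020, Tan et al., 2022, Theorems 3 and 5].

1. The pre-activation coordinates and the output become centered Gaussian processes. Their covariances are computed layer by layer from the second moments of the preceding activations. We write $\Sigma$ for the output covariance.
2. Under Assumption 1, the NTK converges to a deterministic kernel $\Theta$. It can be computed as though the backward pass used independent copies of the weights.

The limiting trajectory on examples $z_t$ with losses $\mathcal L_t$ is

$$f_0\sim\mathcal{GP}(0,\Sigma),\qquad f_{t+1}=f_t-\Theta(\cdot,z_t)\,\mathcal L_t'(f_t(z_t))$$

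[Yang and Littwin, 2021, Tan et al., 2022, Corollary 4]. Definition 6 of Tan et al. asks for the same NTK and the same trajectory. Reading the latter as equality in law, time zero included, gives the following.

**Definition 2** *Two networks are asymptotically equivalent if they have the same $\Sigma$ and the same $\Theta$.*

An *ordinary real MLP* is any MLP on $(\Re z,\Im z)\in\mathbb R^{2d}$ in the Gaussian NTK parametrization, with one weight variance per layer. Its depth and activations are arbitrary. The law of its first layer is orthogonally invariant, so its kernels depend only on $|z|$, $|z'|$ and $\Re\langle z,z'\rangle$. We call such kernels *isotropic*.

## 3 Complex dual activation

### 3.1 Hermite expansion

Let $q,q'>0$ and $|c|^2\le qq'$. Let $(U,U')$ be jointly circular complex Gaussian with $\mathbb E|U|^2=q$, $\mathbb E|U'|^2=q'$ and $\mathbb E\,U\bar U'=c=x+iy$. Define

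$$F(q,q',c)=\mathbb E\,\phi(U)\overline{\phi(U')},\qquad S=\Re F,\qquad V(q)=F(q,q,q).$$

Let $\Omega$ be the open cone on which $|c|^2<qq'$. With $N_q(u)=e^{-|u|^2/q}/(\pi q)$, put

$$a_{jk}(q)=\partial^j\bar\partial^k(\phi*N_q)(0),\qquad v_{jk}(q)=\big(a_{jk}(q),\overline{a_{kj}(q)}\big)\in\mathbb C^2.$$

**Lemma 3** *For $|c|^2\le qq'$ the following series converge absolutely:*

$$F=\sum_{j,k\ge0}a_{jk}(q)\overline{a_{jk}(q')}\,\frac{c^j\bar c^k}{j!\,k!},\qquad S=\frac12\sum_{j,k\ge0}\langle v_{jk}(q),v_{jk}(q')\rangle\frac{c^j\bar c^k}{j!\,k!}.\tag{1}$$

*Moreover, $V$ is real-analytic, $F$ is real-analytic on $\Omega$, and*

$$\frac{d}{dq}v_{jk}=v_{j+1,k+1},\qquad \partial_q\partial_{q'}F=\partial_c\partial_{\bar c}F.\tag{2}$$

**Definition 4** *The activation is flat if $S$ does not depend on $y$. It is balanced if this holds whenever $q=q'$.*

Since $\partial_y=i(\partial_c-\partial_{\bar c})$, flatness means that $\langle v_{jk}(q),v_{jk}(q')\rangle$ depends on $(j,k)$ only through $j+k$. Balance means the same for $\|v_{jk}(q)\|$.

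### 3.2 Kernels of both networks

**Lemma 5** *For nonzero inputs, set $q_1=\gamma|z|^2/d$ and $q_{l+1}=\gamma V(q_l)$, and define $q_l'$ likewise. Starting from $K^1=T^1=\gamma\langle z,z'\rangle/d$, let*

$$K^{l+1}=\gamma F,\qquad T^{l+1}=K^{l+1}+\gamma\big(F_c\,T^l+F_{\bar c}\,\overline{T^l}\big),\tag{3}$$

*where $F$ and its derivatives are evaluated at $(q_l,q_l',K^l)$. The complex MLP has $\Sigma=\frac12\Re K^{L+1}$ and, under Assumption 1, $\Theta=\frac12\Re T^{L+1}$. The same formulas hold for the real counterpart if $K^l$ and $T^l$ are replaced by their real parts at every step.*

## 4 Classification of asymptotically equivalent networks

### 4.1 Unitarily split activations

For $s\ge0$, pair the angular harmonics of $\phi$ as

$$\boldsymbol\phi_s(r)=\big(\phi_s(r),\overline{\phi_{-s}(r)}\big),\qquad \phi_{\pm s}(r)=\frac1{2\pi}\int_0^{2\pi}\phi(re^{i\theta})e^{\mp is\theta}\,d\theta.$$

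For a function $g$ on $\mathbb R$, let $\hat g_s(r)=\frac1{2\pi}\int_0^{2\pi}g(r\cos\theta)\cos(s\theta)\,d\theta$.

**Definition 6** *The activation is unitarily split if there are a measurable, polynomially bounded $g:\mathbb R\to\mathbb R^2$ and $2\times2$ unitary matrices $Q_0,Q_1,\dots$ such that*

$$\boldsymbol\phi_s(r)=Q_s\,\hat g_s(r)\qquad\text{for all }s\ge0\text{ and almost all }r>0.$$

The split activation $g_1(\Re z)+ig_2(\Im z)$ is the case

$$g=\sqrt2\,(g_1,g_2),\qquad Q_s=\frac1{\sqrt2}\begin{pmatrix}1&i^{1-s}\\1&-i^{1-s}\end{pmatrix}.$$

**Proposition 7** *Under Assumption 1, $\phi$ is flat if and only if it is unitarily split.*

### 4.2 Asymptotic equivalence at a fixed depth

We begin with inputs of equal norm.

**Theorem 8** *Fix $L\ge1$, $d\ge2$ and $\sigma>0$. If $\Sigma$ is isotropic on the pairs with $|z|=|z'|$, then $\phi$ is balanced. This does not require Assumption 1. Conversely, if $\phi$ is balanced and satisfies Assumption 1, then the complex MLP and its real counterpart have the same $\Sigma$ and $\Theta$ on these pairs.*

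Our main result treats all inputs.

**Theorem 9** *Let $\phi$ satisfy Assumption 1, and fix $L\ge1$ and $d\ge2$. The following are equivalent.*

1. *The activation $\phi$ is unitarily split.*
2. *For every $\sigma>0$, the complex MLP is asymptotically equivalent to its real counterpart.*
3. *The set of $\sigma$ for which the complex MLP is asymptotically equivalent to some ordinary real MLP has an accumulation point in $(0,\infty)$.*

*A single $\sigma$ suffices in statement 3 if $L=1$, if $\phi(\bar z)=\overline{\phi(z)}$, or if $\phi$ is positively homogeneous of degree one. The implication $1\Rightarrow2$ also holds for $d=1$.*

Statement 1 does not mention $L$, so statement 2 at one depth implies it at every depth.

**Discussion about the definition.** One could ask only for equal NTKs. For $L=1$, Lemma 5 gives $\Theta=\frac\gamma2(S+xS_x+yS_y)$, which multiplies the degree-$m$ part of $S$ by $\gamma(m+1)/2$. Isotropy of this kernel alone forces flatness. Hence the activations whose NTKs agree at all depths are again exactly the unitarily split ones.

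**Discussion about the variances.** The hypothesis $\sigma_A=\sigma_B$ is needed for every non-affine activation.

**Proposition 10** *Let $\sigma_A\ne\sigma_B$ be positive, $L=1$ and $d\ge6$. If $\Sigma$ is isotropic, then $\phi$ is almost everywhere real-affine.*

## 5 Case study

**New equivalent networks.** Let $N\ge3$ be odd, let $\omega=e^{2\pi i/N}$, and let $g$ be a real activation. Put

$$\phi(z)=\sum_{k=0}^{N-1}\omega^{k^2}g\big(\Re(\omega^{-k}z)\big).$$

Then $\phi_s=\Lambda(s)\hat g_{|s|}$, where the Gauss sum $\Lambda(s)=\sum_k\omega^{k^2-sk}$ has modulus $\sqrt N$. So $\phi$ is unitarily split, with profile $(\sqrt{2N}g,0)$.

For $g=\mathrm{ReLU}$, this activation has kinks along $N$ distinct lines. It is therefore not split in any linear coordinates. Its Jacobian is neither almost everywhere diagonal nor almost everywhere antidiagonal, so the conditions announced as necessary in Eqs. (53)–(54) of Tan et al. [2022] are not necessary.

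**Equivalence on spheres only.** Let $\phi(z)=(\Re z)^3+i(\Im z)^3+iz$. Its nonzero coefficients are $a_{21}=a_{03}=3/2$ and $a_{10}=3q/2+i$, so it is balanced. It is not flat, because $\langle v_{10}(q),v_{10}(q')\rangle$ differs from its conjugate $\langle v_{01}(q),v_{01}(q')\rangle$ when $q\ne q'$. Thus Theorems 8 and 9 describe different classes.

**Networks with no real equivalent.**

**Corollary 11** *Suppose that one of the following holds, up to null sets.*

- *(a) $\phi$ is not a polynomial in $z,\bar z$, and $\boldsymbol\phi_s=0$ for at least one even and one odd $s$.*
- *(b) $\phi$ is positively homogeneous of degree one, and its odd part is not real-linear.*

*Then for every $L\ge1$, $d\ge2$ and $\sigma>0$, the complex MLP is asymptotically equivalent to no ordinary real MLP.*

Case (a) covers every non-polynomial activation of the form $z\,h(|z|)$, such as modReLU [Arjovsky et al., 2016]. It also covers the cardioid $\frac12(1+\cos\arg z)z$ [Virtue et al., 2017]. Case (b) covers zReLU [Guberman, 2016].

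**Remark 12** Tan et al. [2022] assert equivalence for the modified modReLU $z\mathbf 1_{\{|z|\ge r_0\}}$, which meets their derivative condition only almost everywhere. Corollary 11 shows that this fails for every $r_0>0$.

The NTKs differ as well. Take $L=1$, equal input norms and $c=K^1$, and backpropagate with the almost-everywhere derivative. The law of large numbers gives

$$\Theta=\tfrac\gamma2\Re\big[F+c\Pr(|U|\ge r_0,\,|U'|\ge r_0)\big]=x\,H(x^2+y^2).$$

By (1), applied to $\phi$ and to the indicator, $H$ is a nonconstant power series with nonnegative coefficients. The real counterpart has NTK $xH(x^2)$. The two differ whenever $xy\neq0$.

## 6 Related work

The closest work is Tan et al. [2022], which supplies the model, the notion of equivalence, the limiting NTK and the split case. Wu et al. [2023, 2026] compare what single complex and real neurons can learn. Kanazawa [2026] uses complex Hermite expansions to prove a spectral Gaussian equivalence for one layer of random features, and characterizes when the linear response coefficients vanish. Kumar [2026] studies empirically how the benefit of complex networks depends on the activation.

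Several of our tools are known. Dual activations are due to Daniely et al. [2016], and complex Hermite polynomials to Itô [1952]. Series in $c,\bar c$ with nonnegative coefficients go back to Herz [1963] and Christensen and Ressel [1982]. We read deep kernels as iterated generating functions, as do Liang and Tran-Bach [2020], and expand around fixed points, as do Poole et al. [2016]. Differentiation in the covariance follows Price [1958]. The use of rotation invariance as an obstruction is familiar from Ng [2004]. The weights $\omega^{k^2}$ form a perfect polyphase sequence [Chu, 1972], and Appendix B solves Schlömilch's integral equation [Whittaker and Watson, 1927].

## 7 Conclusion

In the kernel limit, real-valued backpropagation reduces a complex MLP to a real one at all scales exactly when the activation is unitarily split. Several standard activations are not of this form, and their networks differ from every ordinary real MLP at every depth.

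Our proof leaves one case undecided. For $L\ge2$ and an activation that is balanced but not flat, we exclude equivalence only outside a discrete set of scales. We do not know whether that set is always empty.

## A Proof of Lemmas 3 and 5: The limiting kernels

**Expansion.** Define $H_{jk}$ by $e^{au+b\bar u-ab}=\sum H_{jk}(u)a^jb^k/(j!k!)$. These polynomials form an orthogonal basis of $L^2(N_1)$. Let $Z,Z'$ be standard jointly circular Gaussians with $\mathbb EZ\bar Z'=\varrho$. Multiplying generating functions shows that $\mathbb EH_{jk}(Z)\overline{H_{j'k'}(Z')}$ equals $j!k!\varrho^j\bar\varrho^k$ if $(j,k)=(j',k')$, and zero otherwise.

Expanding $(\phi*N_q)(w)=\mathbb E\,\phi(U)e^{(w\bar U+\bar wU-|w|^2)/q}$ gives

$$a_{jk}(q)=q^{-(j+k)/2}\,\mathbb E\,\phi(\sqrt qZ)\overline{H_{jk}(Z)}.\tag{4}$$

This proves (1), with absolute convergence by Parseval and Cauchy–Schwarz. Analyticity holds because the Gaussian density is analytic in a nondegenerate covariance and $\phi$ is polynomially bounded. The heat equation $\partial_qN_q=\partial\bar\partial N_q$ gives the first identity in (2). The second follows by comparing Taylor coefficients at $c=0$.

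We will use the normalized coefficients

$$p_{jk}(q)=\frac{q^{j+k}|a_{jk}(q)|^2}{j!\,k!\,V(q)}.$$

They are nonnegative, sum to one, and satisfy $p_{00}<1$. Under Assumption 1, the functions $\partial\phi$ and $\bar\partial\phi$ have coefficients $a_{j+1,k}$ and $a_{j,k+1}$. Hence $\sum(j+k)p_{jk}<\infty$, and for $|c|^2\le qq'$,

$$F_c=\mathbb E\,\partial\phi(U)\overline{\partial\phi(U')},\qquad F_{\bar c}=\mathbb E\,\bar\partial\phi(U)\overline{\bar\partial\phi(U')}.$$

**Forward procedure.** Given layer inputs $h,h'$, the pre-activations of a unit are jointly circular Gaussian in both networks. Their covariance is $\gamma\langle h,h'\rangle/n_{l-1}$ in the complex MLP, and the real part of this in the counterpart. This gives the recursion for $K^l$ and the formula for $\Sigma$.

**Backward procedure.** Let $u_l=W_lh_{l-1}$, and let $D_l$ be the limiting coordinate of $\sqrt n(\nabla_{\Re u_l}f+i\nabla_{\Im u_l}f)$. Put $\Pi^l=\mathbb E\bar D_lD_l'$ and $\Pi^{L+1}=1$. The gradient in a weight of layer $l$ is proportional to $D_l\bar h_{l-1}$, so that layer contributes $\frac12\Re(\Pi^lK^l)$ to $\Theta$.

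The chain rule gives $D_l=G\,\overline{\partial\phi(U)}+\bar G\,\bar\partial\phi(U)$. Here $(G,G')$ is circular, independent of $(U,U')$, and satisfies $\mathbb E\bar GG'=\gamma\Pi^{l+1}$. Therefore, for every $\tau\in\mathbb C$,

$$\Re(\Pi^l\tau)=\Re\big(\Pi^{l+1}\gamma(F_c\tau+F_{\bar c}\bar\tau)\big).$$

By induction, $\sum_{i\le l}\Re(\Pi^iK^i)=\Re(\Pi^lT^l)$. Taking $l=L+1$ gives $\Theta$. In the counterpart, $K^l$ is real and $\mathbb E\bar GG'=\gamma\Re\Pi^{l+1}$. The same calculation with real $\tau$ completes the proof. ∎

## B Proof of Proposition 7: Structure of flat activations

Since $H_{s0}(u)=u^s$, formula (4) gives

$$v_{s0}=\mathcal M_s\boldsymbol\phi_s,\qquad (\mathcal M_sh)(q)=2q^{-s-1}\int_0^\infty h(r)r^{s+1}e^{-r^2/q}\,dr.\tag{5}$$

The operator $\mathcal M_s$ is injective by uniqueness of the Laplace transform.

For $g:\mathbb R\to\mathbb R^2$, the Gaussian smoothing of $u\mapsto g(\Re u)$ depends only on $\Re u$. Its coefficients $a_{jk}$ are therefore real and depend only on $m=j+k$. Call them $e_m(q)\in\mathbb R^2$. As above, $\frac d{dq}e_m=e_{m+2}$ and $e_s=\mathcal M_s\hat g_s$.

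**Unitarily split implies flat.** By (5), $v_{s0}=Q_se_s$. Differentiating $k$ times gives $v_{s+k,k}=Q_se_{s+2k}$. So for $j\ge k$,

$$\langle v_{jk}(q),v_{jk}(q')\rangle=\langle e_{j+k}(q),e_{j+k}(q')\rangle.$$

Exchanging $j$ and $k$ conjugates the left side, and the right side is real. The identity therefore holds for all $j,k$.

**Flat implies unitarily split.** For $\varepsilon\in\{0,1\}$, flatness shows that $\langle v_{\varepsilon0}(q),v_{\varepsilon0}(q')\rangle$ equals its conjugate $\langle v_{0\varepsilon}(q),v_{0\varepsilon}(q')\rangle$. By Gram–Schmidt, there is a unitary $Q_\varepsilon$ with $Q_\varepsilon^*v_{\varepsilon0}(q)\in\mathbb R^2$ for all $q$. Injectivity of $\mathcal M_\varepsilon$ then shows that $h_\varepsilon=Q_\varepsilon^*\boldsymbol\phi_\varepsilon$ is real-valued. It is locally Lipschitz on $[0,\infty)$, with polynomially bounded derivative.

For any function $h$ with these properties, define the even, polynomially bounded function

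$$(\mathcal Ah)(t)=h(0)+|t|\int_0^{\pi/2}h'(|t|\sin\vartheta)\,d\vartheta.$$

The inner integral below equals $\pi/2$, so Fubini's theorem gives

$$\frac1{2\pi}\int_0^{2\pi}(\mathcal Ah)(r\cos\theta)\,d\theta=h(0)+\frac2\pi\int_0^rh'(u)\int_u^r\frac{t\,dt}{\sqrt{(r^2-t^2)(t^2-u^2)}}\,du=h(r).$$

Set $g(t)=(\mathcal Ah_0)(t)+t^{-1}\mathcal A[r\mapsto rh_1(r)](t)$ for $t\ne0$. This is polynomially bounded, its first term is even, and its second is odd. The last identity gives $\hat g_0=h_0$ and $\hat g_1=h_1$. Hence $v_{\varepsilon0}=Q_\varepsilon e_\varepsilon$.

Now let $s=2k+\varepsilon$. Differentiation gives $v_{k+\varepsilon,k}=Q_\varepsilon e_s$. By flatness, the families $\{v_{s0}(q)\}_q$ and $\{e_s(q)\}_q$ have the same inner products. So $v_{s0}=Q_se_s$ for some unitary $Q_s$. Injectivity of $\mathcal M_s$ gives $\boldsymbol\phi_s=Q_s\hat g_s$. ∎

## C Proof of Theorem 8: Rigidity on spheres

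**Sufficiency.** We have $\Re(F_cT+F_{\bar c}\bar T)=S_x\Re T+S_y\Im T$. Suppose $S(q_l,q_l',\cdot)$ is independent of $y$ at every layer. Then the real parts in (3) obey the recursion of the real counterpart, so both kernels agree. This applies to balanced $\phi$ when $|z|=|z'|$, and to flat $\phi$ for all nonzero inputs.

If an input is zero, then $K^1=T^1=0$ in both networks. Either $\phi(0)=0$ and all kernels vanish, or the same induction starts at layer two.

**Necessity.** Fix any $q_0>0$ and set $q_{n+1}=\gamma V(q_n)$. On the unit disk define

$$F_n(c)=\sum p_{jk}(q_n)c^j\bar c^k,\qquad F_{a:b}=F_{b-1}\circ\dots\circ F_a.$$

Let $P_n$ and $P_{a:b}$ be their restrictions to the real axis. On $(0,1)$ these are strictly increasing convex self-maps with nonnegative Taylor coefficients.

Since $d\ge2$, every first-layer variance and every correlation is realized by inputs of equal norm. Isotropy therefore gives the following for $N=L$, and composition extends it to all multiples $N$ of $L$:

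$$\Re F_{a:a+N}(c)=P_{a:a+N}(\Re c)\qquad(a\ge0).\tag{6}$$

It suffices to show that every $\Re F_n$ is independent of $y$. Suppose not. Let $\nu\ge1$ be the lowest order of dependence on $y$ among all $n$, so that

$$\Re F_n(x+iy)=P_n(x)+\delta_n(x)y^\nu+O(y^{\nu+1}),\qquad \Im F_n(x+iy)=b_n(x)y+O(y^3).$$

The order $\nu$ is even because $F_n(\bar c)=\overline{F_n(c)}$. After discarding initial indices, we may assume $\delta_0\not\equiv0$. Nonnegativity of the $p_{jk}$ gives, on $(0,1)$,

$$|b_n|\le P_n',\qquad \nu!\,|\delta_n|\le P_n^{(\nu)}.\tag{7}$$

**Step 1: The contributions of the layers are periodic.** For $x\in(0,1)$, let $x_n=x_n(x)=P_{0:n}(x)$, with derivatives $x_n',x_n^{(\nu)}$ in $x$. Put

$$Y_n=\prod_{i<n}b_i(x_i),\qquad u_n=\frac{\delta_n(x_n)Y_n^\nu}{x_{n+1}'}.$$

The coefficient $\xi_n$ of $y^\nu$ in $\Re F_{0:n}(x+iy)$ satisfies $\xi_{n+1}=P_n'(x_n)\xi_n+\delta_n(x_n)Y_n^\nu$. Thus $\xi_L/x_L'=\sum_{n<L}u_n$, which vanishes by (6). Repeating this from layer $a$ at the point $x_a$, and multiplying by $Y_a^\nu/x_a'$, gives

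$$u_a+\dots+u_{a+L-1}=0\qquad(a\ge0).\tag{8}$$

In particular, $u_{n+L}=u_n$.

**Step 2: The iterates become steep.** Every term in Faà di Bruno's formula is nonnegative, so

$$x_{n+1}^{(\nu)}\ge P_n'(x_n)x_n^{(\nu)}+P_n^{(\nu)}(x_n)(x_n')^\nu.$$

Dividing by $x_{n+1}'$ and using (7) gives $x_N^{(\nu)}/x_N'\ge\nu!\sum_{n<N}|u_n|$. Choose $x_\circ\in(0,1)$ with $u_0(x_\circ)\neq0$. By periodicity,

$$x_N^{(\nu)}(x_\circ)/x_N'(x_\circ)\to\infty.\tag{9}$$

Put $\Delta_N(x)=x_N(x)-x_N(0)$. We claim that

$$\Delta_N(x)/x_N'(x)\to0\qquad\text{for each }x\in(x_\circ,1).\tag{10}$$

Otherwise $x\Delta_N'(x)/\Delta_N(x)\le C$ along a subsequence. This ratio is nondecreasing in $x$, because $\Delta_N$ has nonnegative coefficients. Integrating, and then using convexity, gives

$$\Delta_N(x)\le(x/x_\circ)^C\Delta_N(x_\circ)\le(x/x_\circ)^Cx_N'(x_\circ).$$

Taylor's formula at $x_\circ$ gives $\Delta_N(x)\ge x_N^{(\nu)}(x_\circ)(x-x_\circ)^\nu/\nu!$. These two bounds contradict (9).

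**Step 3: All contributions have the same sign.** Define holomorphic self-maps of the unit bidisk by

$$\mathbf F_n(\alpha,\beta)=\Big(\sum p_{jk}(q_n)\alpha^j\beta^k,\ \sum p_{jk}(q_n)\beta^j\alpha^k\Big),$$

and let $\operatorname{av}$ denote the average of two coordinates. A holomorphic function on the bidisk is determined by its values on $\beta=\bar\alpha$. So (6) extends to

$$\operatorname{av}\mathbf F_{a:a+N}(\mathbf c)=P_{a:a+N}(\operatorname{av}\mathbf c).\tag{11}$$

Fix $a\geq0$ and $x\in(x_\circ,1)$. Take $\mathbf c=(x_a+\eta,x_a-\eta)$, with $\eta>0$ so small that both entries lie in $(x_a(0),1)$.

By monotonicity, both entries of $\mathbf F_{a:a+N}(\mathbf c)$ are at least $x_{a+N}(0)$. By (11), their average is $x_{a+N}(x)$. Each is therefore at most $x_{a+N}(x)+\Delta_{a+N}(x)$. Given $0<\varepsilon<1-x$, convexity and (10) bound this by $x_{a+N}(x+\varepsilon)$ for large multiples $N$ of $L$.

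Apply one more layer, and use (11) starting from layer $a+1$:

$$P_{a+1:a+1+N}\big(\operatorname{av}\mathbf F_a(\mathbf c)\big)=\operatorname{av}\mathbf F_{a:a+N+1}(\mathbf c)\le x_{a+N+1}(x+\varepsilon).$$

Strict monotonicity gives $\operatorname{av}\mathbf F_a(\mathbf c)\le x_{a+1}(x+\varepsilon)$. Letting $\varepsilon\to0$ yields $\operatorname{av}\mathbf F_a(\mathbf c)\le P_a(x_a)$. On the other hand, continuing $\Re F_a$ to $y=-i\eta$ gives

$$\operatorname{av}\mathbf F_a(\mathbf c)=P_a(x_a)+(-1)^{\nu/2}\delta_a(x_a)\eta^\nu+O(\eta^{\nu+1}).$$

Since $\nu$ is even, it follows that $(-1)^{\nu/2}u_a(x)\le0$ for every $a$. By (8), $u_0=0$ on $(x_\circ,1)$. Analyticity gives $\delta_0\equiv0$, a contradiction. ∎

## D Proof of Theorem 9: Rigidity for all inputs

The implication $1\Rightarrow2$ follows from Proposition 7 and the first part of Appendix C. The implication $2\Rightarrow3$ is immediate.

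Assume statement 3. By Proposition 7, it suffices to prove flatness. For $L=1$ this follows from $\Sigma=\gamma S/2$ at a single $\sigma$, so let $L\ge2$. Theorem 8, at a single $\sigma$, shows that $\phi$ is balanced.

**Step 1: Reduction to nearly equal norms.** For $|c|<1$ define

$$E_q(c)=V(q)^{-1}\,\partial_\epsilon S(q+\epsilon,q-\epsilon,qc)\big|_{\epsilon=0}.$$

It is enough to show that $E_q\equiv0$ for a dense set of $q$. Indeed, by (2), the analytic function $\Psi=S_y(\tau+\epsilon,\tau-\epsilon,x+iy)$ solves

$$\Psi_{\epsilon\epsilon}=\Psi_{\tau\tau}-\Psi_{xx}-\Psi_{yy}.$$

Balance gives $\Psi=0$ on $\epsilon=0$. Vanishing of $E_q$ gives $\Psi_\epsilon=0$ there, by continuity. Then all $\epsilon$-derivatives vanish there, and $\Psi=0$ on the connected set $\Omega$.

If $\phi(\bar z)=\overline{\phi(z)}$, the $a_{jk}$ are real. If $\phi$ is positively homogeneous, then $F=\sqrt{qq'}F(1,1,c/\sqrt{qq'})$. In both cases $S$ is symmetric in $q,q'$, so $E_q\equiv0$. This proves the claims about a single $\sigma$.

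Symmetry also holds for real-affine $\phi$, whose coefficients do not depend on $q$. We assume from now on that $\phi$ is not affine.

**Step 2: Choice of scale.** If $(q,q',c)\in\Omega$, then $(U,U')$ has a positive density. Since $\phi$ is nonconstant, $\phi(U)$ and $\phi(U')$ are linearly independent, so $|F|^2<V(q)V(q')$. The recursion (3) therefore stays in $\Omega$ for inputs that are linearly independent over $\mathbb C$.

For such inputs, $\Sigma$ and $\Theta$ are analytic in $\sigma$. By statement 3 and the identity theorem, both are isotropic on these inputs for every $\sigma$.

Write $p_m=\sum_{j+k=m}p_{jk}(q)$. The set of $q$ with $p_0+p_1>0$ is dense. Otherwise $v_{00}$ and $v_{10}$ vanish on an interval, and (2) together with balance gives $\phi=0$.

Fix such a $q$ and choose $\gamma=q/V(q)$, so that $q$ is a fixed point of the variance recursion. Put $\kappa=\gamma V'(q)$ and

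$$P(x)=\sum p_mx^m,\qquad b(x)=\sum_{m\ge1}\beta_mx^{m-1},\qquad \beta_m=\sum_{j+k=m}(j-k)p_{jk}.$$

Balance says that $\pi_{jk}:=p_{jk}+p_{kj}$ equals $2^{1-m}\binom mjp_m$ for $j+k=m$. Hence, by Cauchy–Schwarz,

$$|\beta_m|\le p_m\sum_j2^{-m}\binom mj|2j-m|\le\sqrt m\,p_m.\tag{12}$$

By (1) and (2), the coefficient of $c^j\bar c^k$ in $E_q$ has modulus at most

$$q^{-1}\sqrt{(j+1)(k+1)\,\pi_{jk}\,\pi_{j+1,k+1}}.\tag{13}$$

These bounds are summable, because $\sum mp_m<\infty$. Also, $E_q$ is odd in $y$, because $S(q',q,\bar c)=S(q,q',c)$.

Suppose that $E_q\not\equiv0$, and write

$$E_q(x+iy)=e(x)y^\nu+O(y^{\nu+1}),\qquad \nu\ge1,\quad e\not\equiv0.$$

Since $\binom m\nu x^{m-\nu}\le(1-x)^{-\nu}$, summability gives $|e(x)|\le C(1-x)^{-\nu}$ on $(0,1)$.

**Step 3: Two functional equations.** Start from variances $q_0=q+\epsilon$ and $q_0'=q-\epsilon$. After $n$ layers they are $q\pm\kappa^n\epsilon+O(\epsilon^2)$. For $t$ near $1$, let

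$$c_0=t(x+iy),\qquad c_{n+1}=tF(q_n,q_n',qc_n)/V(q).$$

By (3), at $t=1$ we have $\Sigma=\frac q2\Re c_L$ and $\Theta=\frac q2\partial_t\Re c_L$.

At $\epsilon=0$, balance shows that $X_n=\Re c_n$ satisfies $X_0=tx$ and $X_{n+1}=tP(X_n)$. It also gives

$$\partial_\epsilon\Re c_{n+1}=tP'(X_n)\,\partial_\epsilon\Re c_n+t\kappa^nE_q(c_n),\qquad \Im c_n=ty\prod_{i<n}tb(X_i)+O(y^3).$$

On $(0,1)$ define

$$w=\frac{x^{\nu-1}e}{P'},\qquad R=\frac{\kappa b^\nu}{P'}\Big(\frac xP\Big)^{\nu-1},\qquad(\mathcal T_th)(x)=R(x)\,h(tP(x)).$$

Solve the recursion and use $t=X_{i+1}/P(X_i)$. The coefficient of $y^\nu$ in $\partial_\epsilon\Re c_L$ is

$$t^\nu X_0^{1-\nu}\Big(\prod_{i<L}tP'(X_i)\Big)J_t(X_0),\qquad J_t=\sum_{n<L}\mathcal T_t^nw.$$

The prefactor is positive. Isotropy of $\Sigma$ gives $J_1\equiv0$, and isotropy of $\Theta$ then gives $\partial_tJ_t|_{t=1}\equiv0$. Since $\mathcal T_t^Lw-w=(\mathcal T_t-1)J_t$, we obtain

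$$\mathcal T_1^Lw=w,\qquad \partial_t\mathcal T_t^Lw\big|_{t=1}=0.\tag{14}$$

**Step 4: Behavior at the fixed point.** Let $x_n$ be the $n$-th iterate of $x\in(0,1)$ under $P$. The generating function $P$ is strictly convex, so $x_n$ converges monotonically to its smallest fixed point $x^*\in[0,1]$. We have $0<P'(x^*)<\infty$, using $p_0+p_1>0$ when $x^*=0$. Hence $R$ has a finite limit $\zeta$ at $x^*$, and it is analytic there if $x^*<1$.

We claim that $\zeta\ne0$. For multiples $N$ of $L$, (14) gives $w(x)=w(x_N)\prod_{n<N}R(x_n)$. If $\zeta=0$, the product decays faster than every exponential. The factor $w(x_N)$ is bounded if $x^*<1$. If $x^*=1$, convexity gives $1-x_N\ge P'(x)^N(1-x)$, so the bound on $e$ shows that $w(x_N)$ grows at most exponentially. Either way $w\equiv0$, a contradiction.

Next, $\rho=R'/R$ has a limit in $[-\infty,\infty)$ at $x^*$. This is clear if $x^*<1$. If $x^*=1$, then $b(1)\ne0$ and

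$$\rho=\nu\,b'/b-P''/P'+(\nu-1)(1/x-P'/P).$$

If $P''(1^-)<\infty$, every term has a finite limit by (12). If $P''(1^-)=\infty$, then (12) gives $b'/P''\to0$, so $\rho\to-\infty$.

**Step 5: The functions $w$ and $R$ are constant.** Take an interval $I\subset(0,1)$ with endpoint $x^*$ on which $R\ne0$. It is mapped into itself by $P$. Set $\theta_0=0$ and $\theta_n=x_n+P'(x_{n-1})\theta_{n-1}$. On $I$, the second equation of (14) reads

$$w(x_L)\sum_{n=1}^{L-1}\theta_n\rho(x_n)+\theta_Lw'(x_L)=0.$$

So $\chi=w'/w$ has no pole on $P^L(I)$, and the nonzero analytic function $w$ has no zero there. Replace $I$ by $P^L(I)$. Then

$$\chi(x_L)=-\sum_{n=1}^{L-1}\frac{\theta_n}{\theta_L}\rho(x_n).\tag{15}$$

Take the logarithmic derivative of the first equation of (14) and substitute (15):

$$\chi(x)=\rho(x)+\sum_{n=1}^{L-1}\Big(x_n'-x_L'\frac{\theta_n}{\theta_L}\Big)\rho(x_n).\tag{16}$$

For $n\ge1$, the ratio $\theta_n/x$ has a positive finite limit at $x^*$, and hence so does $\theta_n/\theta_L$. The coefficients in (16) are nonnegative, because $\theta_n/x_n'=\sum_{j=1}^nx_j/x_j'$ increases with $n$.

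If $\rho\to-\infty$, then (15) gives $\chi\to+\infty$, while (16) gives $\chi\to-\infty$. So $\rho$ and $\chi$ have finite limits at $x^*$, and $w$ has a finite nonzero limit.

Both $w$ and $\mathcal T_1w$ are fixed by $\mathcal T_1^L$. The ratio $\mathcal T_1w/w$ is therefore unchanged by $x\mapsto x_L$, and it tends to $\zeta$ at $x^*$. Thus $R\cdot(w\circ P)=\zeta w$ on $I$, which gives $\rho=\chi-P'\cdot(\chi\circ P)$. Substituting this into (15) and using the recursion for $\theta_n$ yields

$$\sum_{n=1}^Lx_n\chi(x_n)=0\qquad(x\in I).$$

The sequence $(x_n\chi(x_n))_{n\ge1}$ is thus periodic with mean zero. It also converges, so it vanishes. By analyticity, $w$ is a nonzero constant and $R\equiv\zeta$ on $(0,1)$.

**Step 6: Contradiction.** Suppose $\nu\ge2$. Then $x^{\nu-1}e=wP'$ forces $p_1=0$, so $P(0)=p_0>0$. Since $|b|\le P'$, we get $|R|\le|\kappa|(xP'/P)^{\nu-1}\to0$ as $x\to0$. This contradicts $R\equiv\zeta\ne0$.

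Suppose $\nu=1$. Then $\kappa b=\zeta P'$, and (12) gives $|\zeta|mp_m\le|\kappa|\sqrt m\,p_m$ for all $m$. So $P$ is a polynomial, say of degree $M$. By (13), $E_q$ has degree at most $M-2$. But $e=wP'$ has degree $M-1$, a contradiction.

Hence $E_q\equiv0$, and Step 1 shows that $\phi$ is flat. ∎

## E Proof of Proposition 10 and Corollary 11

**Unequal variances.** Put $\psi=\sigma_A\Re\phi+i\sigma_B\Im\phi$. Then $\Sigma=\Re\,\mathbb E\,\psi(U)\overline{\psi(U')}$, where $(U,U')$ is centered Gaussian with

$$\mathbb E\,U\bar U'=(\sigma_A^2+\sigma_B^2)\langle z,z'\rangle/d,\qquad \mathbb E\,UU'=(\sigma_A^2-\sigma_B^2)z^\top z'/d.$$

Take $z=(\lambda,i\lambda,u,0)$ and $z'=(\lambda',i\lambda',0,u')$ with nonzero $u,u'\in\mathbb C^2$, padded with zeros if $d>6$. These inputs realize every $(q,q',c)\in\Omega$ and have $\mathbb EUU'=0$. With $(q,q',c)$ fixed, $p=\mathbb EU^2$ and $p'=\mathbb EU'^2$ vary independently over neighborhoods of zero.

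Isotropy makes $\Sigma$ independent of $p$, $p'$ and $y$. The Gaussian density satisfies $4\partial_p\partial_{\bar p'}=\partial_c^2$, as its characteristic function shows. At $p=p'=0$, the function $S$ of $\psi$ therefore has $S_y=0$ and $S_{cc}=0$, so it is affine in $x$. By (1) at $q=q'$, all Hermite coefficients of $\psi$ of degree at least two vanish. Hence $\psi$ and $\phi$ are affine. ∎

**Activations with no real equivalent.** By Theorem 8, it suffices to show that $\phi$ is not balanced. Suppose it is.

In case (a), (5) and (2) give $v_{s+k,k}\equiv0$ for all $k\geq0$ and for both values of $s$. By balance, all coefficients of sufficiently high degree vanish. So $\phi$ is a polynomial, a contradiction.

In case (b), (4) shows that $v_{10}$ does not depend on $q$. Hence $v_{k+1,k}\equiv0$ for $k\ge1$. By balance, all coefficients of odd degree at least three vanish. So the odd part of $\phi$ is real-linear, a contradiction. ∎
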